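# A Short Proof of Uniform Consistency for Shrinkage Prediction under a Spiked Covariance Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Banerjee, Mukherjee and Paul showed that quadratic forms in smooth functions of a spiked covariance matrix can be estimated at the rate $\sqrt{\log n/n}$, uniformly over polynomially many directions, when the dimension is comparable to the sample size. Their proof imports the second-order asymptotics of outlying sample eigenvalues and eigenvectors. We give a self-contained proof that assumes no limit theorem from random matrix theory. For each spike we write down an approximate sample eigenvector, which in suitable coordinates is a geometric sequence. Its residual is bounded using the mean and variance of a chi-square variable, and its length is the reciprocal of the correction factor in the estimator. The companion theorem for linearly aggregated predictions then follows from one Taylor expansion.

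**Keywords:** Shrinkage predictors, Spiked covariance, Quadratic forms, Bidiagonalization, Approximate eigenvectors.

# 1 Introduction

Shrinkage rules for correlated data depend on a covariance matrix that is rarely known. When the dimension is comparable to the sample size, the leading sample eigenvalues are inflated and the leading sample eigenvectors are inconsistent (Baik, Ben Arous, and Péché, 2005, Baik and Silverstein, 2006, Paul, 2007). Banerjee, Mukherjee, and Paul (2018), hereafter BMP, correct both effects under a spiked model. Their main result, Theorem 1A, gives a uniform rate for the corrected quadratic forms, and their Theorem 1B extends it to aggregated targets. Their guarantees for predictors are applications of these two theorems.

The difficult step is to locate the outlying sample eigenpairs with error $O_P(n^{-1/2})$. BMP quote this step from Paul (2007). Earlier work approaches these eigenpairs in three main ways.

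1. Schur complements and determinant identities reduce the problem to a fixed dimension (Paul, 2007, Nadler, 2008, Benaych-Georges and Nadakuditi, 2011). Johnstone and Yang (2018) give an exposition that reaches the required precision. It uses the Marchenko–Pastur law, its Stieltjes transform and the derivative of that transform, and the limit of the largest noise eigenvalue. It also needs an error bound for the trace of a resolvent, fluctuation results for random quadratic forms, and an eigenvector perturbation expansion.

2. Isotropic estimates of the resolvent give much finer information (Bloemendal, Knowles, Yau, and Yin, 2016), at the cost of first proving a local law. Noiry (2019) deduces the limits of an outlier and its overlap quickly from the limit of a resolvent entry, but this deduction gives no rate.

3. Gaussian matrices can be reduced to bidiagonal form (Trotter, 1984, Silverstein, 1985, Dumitriu and Edelman, 2002). Bloemendal and Virág (2013) observe that a single spike changes only a corner entry, and so acts as a boundary condition. They use this to analyze the critical regime, and they pass to band matrices for several spikes (Bloemendal and Virág, 2016). The link between eventually constant Jacobi coefficients and spiked spectral measures is used by Noiry and Rouault (2020) and by Abi Younes, Ding, and Trogdon (2025).

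In this article we prove Theorems 1A and 1B from first principles. The third line of work is the closest to ours, and we borrow its change of coordinates. We then use a geometric sequence directly as a trial vector at finite $n$, one spike at a time. This gives the eigenvalue, the eigenvector and the rate in a single calculation.

Section 2 fixes the model and explains what is simplified. Section 3 states the main theorem and the two lemmas behind it, and Section 4 treats aggregation. Appendix A contains all the proofs.

# 2 Predictive setup

## 2.1 Predictive model

Given $\theta$, the past $X\sim N_n(\theta,\Sigma)$ and the future $Y\sim N_n(\theta,m_0^{-1}\Sigma)$ are independent, and the prior is $\theta\sim N_n(\eta_0,\tau\Sigma^\beta)$. Put

$$h_{r,\alpha,\beta}(x)=(x^{-1}+\tau^{-1}x^{-\beta})^{-r}x^\alpha,\qquad H_{r,\alpha,\beta}=h_{r,\alpha,\beta}(\Sigma).$$

Given $X$, the vector $Y$ is Gaussian with mean $\eta_0+H_{1,-1,\beta}(X-\eta_0)$ and covariance $H_{1,0,\beta}+m_0^{-1}H_{0,1,0}$. Evaluating coordinate-wise Bayes predictors therefore amounts to estimating bilinear forms in the matrices $H_{r,\alpha,\beta}$.

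## 2.2 Spiked covariance structure

The covariance is

$$\Sigma=\ell_0I+\sum_{j=1}^K(\ell_j-\ell_0)\mathbf p_j\mathbf p_j^T,\qquad \ell_1>\dots>\ell_K>\ell_0>0,$$

where the $\mathbf p_j$ are orthonormal. As in the theorems of BMP, $K$ is known, and $K,\ell_0,\dots,\ell_K$ do not depend on $n$. Side information provides a sample covariance $S$, normalized so that $mS\sim\mathsf{Wishart}_n(m,\Sigma)$. Its eigenvalues are $\hat\ell_1\ge\dots\ge\hat\ell_n$, with orthonormal eigenvectors $\hat{\mathbf p}_1,\dots,\hat{\mathbf p}_n$.

Norms are Euclidean or operator norms, and $C$ denotes constants independent of $n$. For scalars, vectors and matrices we write

$$a\doteq a'\qquad\text{to mean}\qquad\|a-a'\|=O_P(n^{-1/2}).$$

This relation is preserved by sums and by multiplication with factors of norm $O_P(1)$.

## 2.3 Discussion

The proof has the following features.

- **No limiting spectral distribution appears.** The proof of Theorem 1A uses no Stieltjes transform, resolvent or determinant. Its probabilistic inputs are Gaussian rotation invariance, chi-square moments and the Gaussian tail bound.

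- **The rate needs no separate argument.** The expected squared errors of the trial vector are at most $n^{-1}$ times a convergent series. The phase transition condition is exactly the condition for this series to converge.

- **Several spikes are no harder than one.** The trial vector for one spike is independent of the data rows of the other spikes. No band reduction or $K\times K$ perturbation problem is needed.

- **All aspect ratios are treated together.** The second-order results of Paul (2007) assume that the aspect ratio tends to a limit below one at speed $o(n^{-1/2})$ (see Johnstone and Yang, 2018). We need neither restriction.

Several ingredients are known, and we reprove them where they are used. The bidiagonal bound on the noise goes back to Silverstein (1985), and the use of rotation invariance for the noise part of an eigenvector is in Paul (2007). Geometric eigenvectors of half-line Toeplitz operators with a perturbed boundary are classical, as is counting outliers by the min–max principle. Our contribution is the finite-$n$ trial-vector argument for each spike separately, and the resulting short proofs of the two theorems.

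The longer methods also give limit distributions and cover non-Gaussian data. Ours does neither, and the theorems of BMP require neither. We do not revisit BMP's subsequent results on coordinate-wise shrinkage factors.

# 3 The Estimator and its Asymptotic Properties

## 3.1 Quadratic forms in dis-aggregative models

We keep the assumptions of BMP.

**A1 Asymptotic regime:** $\rho_n=n/(m-1)\to\rho\in(0,\infty)$.

**A2 Significant spike:** $\ell_K>\ell_0(1+\sqrt\rho)$.

**A3 Hyper-parameters:** $(\tau,\beta)\in\mathbf T_0\times\mathbf B_0$, where $\mathbf T_0\subset(0,\infty)$ and $\mathbf B_0\subset[0,\infty)$ are compact.

For $x>1+\sqrt\rho$ define

$$\psi(x,\rho)=x\Big(1+\frac{\rho}{x-1}\Big),\qquad \zeta(x,\rho)=\left[\frac{1-\rho/(x-1)^2}{1+\rho/(x-1)}\right]^{1/2}.$$

The function $\psi(\cdot,\rho)$ increases strictly from $(1+\sqrt\rho)^2$ to $\infty$. Its inverse is

$$\varphi(t,\rho)=\tfrac12\Big[t+1-\rho+\sqrt{(t+1-\rho)^2-4t}\Big],$$

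which is smooth on $\{t>(1+\sqrt\rho)^2\}$. Following Passemier, Li, and Yao (2017), BMP estimate the noise level by

$$\hat\ell_0=\frac1{n-K}\sum_{k>K}\hat\ell_k,\qquad \hat\xi_0=K+\sum_{j=1}^K\frac1{\varphi(\hat\ell_j/\hat\ell_0,\rho_n)-1},\qquad \hat\ell_0^{\mathsf e}=\hat\ell_0\Big(1+\frac{\rho_n\hat\xi_0}{n-K}\Big).\tag{1}$$

For $1\le j\le K$, set

$$\hat\ell_j^{\mathsf e}=\hat\ell_0^{\mathsf e}\,\varphi(\hat\ell_j/\hat\ell_0^{\mathsf e},\rho_n),\qquad \hat\zeta_j=\zeta(\hat\ell_j^{\mathsf e}/\hat\ell_0^{\mathsf e},\rho_n),\qquad \tilde{\mathbf p}_j=\hat{\mathbf p}_j/\hat\zeta_j.\tag{2}$$

The proof shows that these quantities are well defined with probability tending to one. Their values on the remaining event are immaterial. The estimator of $h(\Sigma)$ is

$$\hat H[h]=h(\hat\ell_0^{\mathsf e})I+\sum_{j=1}^K\big\{h(\hat\ell_j^{\mathsf e})-h(\hat\ell_0^{\mathsf e})\big\}\tilde{\mathbf p}_j\tilde{\mathbf p}_j^T,\qquad \hat H_{r,\alpha,\beta}=\hat H[h_{r,\alpha,\beta}].\tag{3}$$

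It does not depend on the signs of the eigenvectors.

**Theorem 1A** (BMP)**.** *Assume **A1**–**A3**. Fix $c>0$ and $(r,\alpha)\in\{-1,0,1\}\times\mathbb R$, and let $\mathcal B$ be a nonrandom set of $O(n^c)$ unit vectors in $\mathbb R^n$. Then*

$$\sup_{\tau\in\mathbf T_0,\ \beta\in\mathbf B_0,\ b,b'\in\mathcal B}\big|b^T(\hat H_{r,\alpha,\beta}-H_{r,\alpha,\beta})b'\big|=O_P\Big(\sqrt{\frac{\log n}{n}}\Big).$$

BMP state the case $b=b'$. The bilinear version, which the predictors use, takes no extra work.

## 3.2 Geometric trial vectors

The first lemma concerns pure noise. A bidiagonal matrix with constant diagonals maps a geometric sequence to a multiple of itself, except at the boundary. The lemma says that a Gaussian matrix does the same, in suitable coordinates and up to $O_P(n^{-1/2})$.

**Lemma 1.** *Assume **A1**. Let $Z$ be an $N\times m$ matrix of independent $N(0,1/m)$ entries, where $n-K<N\le n$. Fix $x>1+\sqrt\rho$, and put $s=\sqrt{\rho_n}$ and $q=s/(x-1)$.*

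*(a) $\|Z\|\le1+\sqrt\rho+o_P(1)$.*

*(b) There are vectors $y\in\mathbb R^N$ and $v\in\mathbb R^m$, depending only on $Z$, such that $y_1=1$, $\|y\|^2=\sum_{i=0}^{N-1}q^{2i}$, $\|v\|^2=\sum_{i=0}^{m-1}q^{2i}$, and*

$$Z^Ty\doteq(1+sq)\,v,\qquad Zv\doteq xy-(x-1)\mathbf e_1.$$

A spike of size $x$ in the first coordinate exactly cancels the boundary term $(x-1)\mathbf e_1$. This produces an approximate eigenvector of $S$ and leads to the following expansion.

**Lemma 2.** *Assume **A1** and **A2**, and let $\mathcal E=\{\mathbf p_1,\dots,\mathbf p_K\}^\perp$. One can realize $S$ jointly with random vectors $w_1,\dots,w_K$, each uniform on a centered sphere in $\mathcal E$ of nonrandom radius at most $C$, so that, with suitable signs for the eigenvectors,*

$$\hat\ell_j^{\mathsf e}\doteq\ell_j\quad(0\le j\le K),\qquad \tilde{\mathbf p}_j\doteq\mathbf p_j+w_j\quad(1\le j\le K).$$

The error $w_j$ is not small, but it is nearly orthogonal to every vector in a fixed set of polynomial size. Theorem 1A follows from this.

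# 4 Quadratic forms for aggregative predictions

Suppose now that the target is $AY$ for a nonrandom $p\times n$ matrix $A$.

**A4 Aggregation matrix:** $p=o(n)$, and the eigenvalues of $AA^T$ lie in a fixed compact subset of $(0,\infty)$.

BMP phrase **A4** as a bound on the condition number and fix the scale of $A$, as here, in their Appendix A.1. A scale must be fixed, because replacing $A$ by $tA$ multiplies both matrices in (4) below by $t^{2(r+\alpha)}$.

Put $M_\beta=A\Sigma^\beta A^T$ and $\hat M_\beta=A\hat H_{0,\beta,0}A^T$. The matrices in the aggregated Bayes rule and their substitution estimators are

$$G_{r,\alpha,\beta}=(M_1^{-1}+\tau^{-1}M_\beta^{-1})^{-r}M_1^\alpha,\qquad \hat G_{r,\alpha,\beta}=(\hat M_1^{-1}+\tau^{-1}\hat M_\beta^{-1})^{-r}\hat M_1^\alpha.\tag{4}$$

**Theorem 1B** (BMP)**.** *Assume **A1**–**A4**. Fix $c>0$ and $(r,\alpha)\in\{-1,0,1\}\times\mathbb R$, and let $\mathcal B$ be a nonrandom set of $O(n^c)$ unit vectors in $\mathbb R^p$. Then*

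$$\sup_{\tau\in\mathbf T_0,\ \beta\in\mathbf B_0,\ b,b'\in\mathcal B}\big|b^T(\hat G_{r,\alpha,\beta}-G_{r,\alpha,\beta})b'\big|=O_P\Big\{\max\Big(\frac pn,\sqrt{\frac{\log n}{n}}\Big)\Big\}.$$

The two rates come from a Taylor expansion in the small vectors $Aw_j$. The linear term contributes $\sqrt{\log n/n}$ and the remainder contributes $p/n$. This expansion replaces the repeated use of the matrix inversion formula in BMP and covers all $(r,\alpha)$ together.

# A Proofs

## A.1 Preliminary expansions

### Proof of Lemma 1

*Bidiagonal form.* Apply an orthogonal transformation to the columns of $Z$ that turns the first row into $(a_1,0,\dots,0)$ with $a_1\ge0$. It depends only on that row, so the other rows still have independent $N(0,1/m)$ entries. Next, transform rows $2,\dots,N$ so that their part of the first column becomes $(s_1,0,\dots,0)^T$ with $s_1\ge0$. For the same reason, the block outside the first row and column still has independent $N(0,1/m)$ entries.

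Repeat on this block until the rows or columns run out. Later steps leave the finished entries unchanged, and no row operation involves row 1. We obtain $Z=UBV^T$, where $U,V$ are orthogonal, $U\mathbf e_1=\mathbf e_1$, and the only nonzero entries of $B$ are $B_{ii}=a_i$ and $B_{i+1,i}=s_i$. These are lengths of Gaussian vectors:

$$ma_i^2\sim\chi^2_{m-i+1},\qquad ms_i^2\sim\chi^2_{N-i}.$$

Set $a_i=0$ or $s_i=0$ when the corresponding position lies outside $B$.

*(a)* We have $\|Z\|=\|B\|\le\max_ia_i+\max_is_i$, with $\mathbb Ea_i^2\le1$ and $\mathbb Es_i^2\le\rho_n$. Since $\mathbb E(\chi_k^2-k)^4=O(k^2)$, each of these $O(n)$ squared entries exceeds its mean by a fixed $\delta>0$ with probability $O(n^{-2})$. A union bound proves (a).

*(b)* For every $i\ge1$,

$$\mathbb E(a_i-1)^2+\mathbb E(s_i-s)^2\le Ci/n.\tag{5}$$

Indeed, for $i<\min(N,m)$ the variables $a_i^2-1$ and $s_i^2-s^2$ have mean $O(i/n)$ and variance $O(1/n)$, while $|a_i-1|\le|a_i^2-1|$ and $|s_i-s|\le|s_i^2-s^2|/s$. For the remaining $i$, the left side of (5) is bounded and $i/n$ is bounded away from zero.

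Let $\gamma_k=(1,q,\dots,q^{k-1})^T$. Then

$$\begin{aligned}(B^T\gamma_N)_i&=(a_i+s_iq)\,q^{i-1}&&(1\le i\le m),\\ (B\gamma_m)_1=a_1,\qquad(B\gamma_m)_i&=(a_i+s_{i-1}/q)\,q^{i-1}&&(2\le i\le N).\end{aligned}$$

Replace every $a_i$ by $1$ and every $s_i$ by $s$ on the right. By (5), the change in either vector has expected squared norm at most

$$\frac Cn\sum_{i\ge1}i\,q^{2(i-1)}=O(1/n),$$

because $q\to\sqrt\rho/(x-1)<1$. Since $1+s/q=x$, it follows that

$$B^T\gamma_N\doteq(1+sq)\gamma_m,\qquad B\gamma_m\doteq x\gamma_N-(x-1)\mathbf e_1.$$

Take $y=U\gamma_N$ and $v=V\gamma_m$, and use $U\mathbf e_1=\mathbf e_1$. ∎

### Proof of Lemma 2

The estimators are equivariant under rescaling and orthogonal changes of basis, so we may assume that $\ell_0=1$ and $\mathbf p_j=\mathbf e_j$. Write $S=\Sigma^{1/2}ZZ^T\Sigma^{1/2}$, where $Z$ is $n\times m$ with independent $N(0,1/m)$ entries. Put $\psi_j=\psi(\ell_j,\rho_n)$ and $\zeta_j=\zeta(\ell_j,\rho_n)$.

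*Step 1: one trial vector for each spike.* Fix $j\le K$. Delete from $Z$ the rows $k\le K$ with $k\ne j$. Apply Lemma 1(b), with $x=\ell_j$, to the remaining matrix, whose first row is row $j$ of $Z$.

Extend $y$ to $\mathbb R^n$ by zeros in the deleted positions. Restoring the deleted rows then leaves $Z^Ty$ unchanged. These $K-1$ rows are independent of $v$, so each adds to $Zv$ a coordinate of mean square $\|v\|^2/m=O(1/n)$. For the full matrix we therefore have

$$Z^Ty\doteq(1+sq)v,\qquad Zv\doteq xy-(x-1)\mathbf e_j=x\Sigma^{-1}y.$$

Define

$$u_j=\sqrt x\,\Sigma^{-1/2}y=\mathbf e_j+w_j,\qquad w_j=\sqrt x\,(y-\mathbf e_j)\in\mathcal E.$$

Since $\|Z\|=O_P(1)$ and $sq=\rho_n/(x-1)$,

$$Su_j=\sqrt x\,\Sigma^{1/2}ZZ^Ty\doteq\sqrt x\,(1+sq)\,\Sigma^{1/2}Zv\doteq x(1+sq)\,u_j=\psi_ju_j.\tag{6}$$

Using $(x-1)q=s$, we also find

$$\|u_j\|^2=1+x\sum_{i=1}^{n-K}q^{2i}\doteq1+\frac{xq^2}{1-q^2}=\frac{1+sq}{1-q^2}=\zeta_j^{-2}.\tag{7}$$

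In particular, $\|w_j\|$ is nonrandom and bounded.

*Step 2: identifying the eigenpairs.* In the eigenbasis of $S$, (6) reads

$$\sum_{k=1}^n(\hat\ell_k-\psi_j)^2\langle u_j,\hat{\mathbf p}_k\rangle^2=O_P(1/n).\tag{8}$$

As $\|u_j\|\ge1$, some eigenvalue of $S$ is within $O_P(n^{-1/2})$ of $\psi_j$. On the other hand, $S$ and $ZZ^T$ have the same quadratic form on $\mathcal E$, which has codimension $K$. The min–max principle and Lemma 1(a) give

$$\hat\ell_{K+1}\le\|Z\|^2\le(1+\sqrt\rho)^2+o_P(1).$$

By **A2**, we have $\psi(\ell_1,\rho)>\dots>\psi(\ell_K,\rho)>(1+\sqrt\rho)^2$. Choose $\delta>0$ so that the intervals of radius $\delta$ around these $K$ points are disjoint and lie above $(1+\sqrt\rho)^2+\delta$. With probability tending to one, each interval contains an eigenvalue, and together they contain at most $K$. The $j$th interval then contains $\hat\ell_j$ and no other eigenvalue.

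Hence $\hat\ell_j\doteq\psi_j$, and with probability tending to one $|\hat\ell_k-\psi_j|\ge\delta/2$ for all $k\ne j$. Now (8) gives $u_j\doteq\langle u_j,\hat{\mathbf p}_j\rangle\hat{\mathbf p}_j$. Choose the sign of $\hat{\mathbf p}_j$ to make the coefficient nonnegative. Taking norms and using (7) shows that the coefficient is $\doteq\zeta_j^{-1}$. Thus

$$\hat\ell_j\doteq\psi_j,\qquad\hat{\mathbf p}_j/\zeta_j\doteq\mathbf e_j+w_j.\tag{9}$$

*Step 3: the estimated constants.* The trace of $S$ has mean $n+O(1)$ and variance $2\operatorname{tr}(\Sigma^2)/m=O(1)$. The top $K$ eigenvalues are $O_P(1)$, so $\hat\ell_0\doteq1$.

The functions $\varphi$ and $\zeta$ are smooth near the limits of their arguments. Moreover $\zeta(\ell_j,\rho)>0$, and $\varphi(\psi_j,\rho_n)=\ell_j>1$ for large $n$. Substituting (9) in (1) and (2) therefore gives, in order,

$$\hat\xi_0=O_P(1),\qquad\hat\ell_0^{\mathsf e}\doteq1,\qquad\hat\ell_j^{\mathsf e}\doteq\ell_j,\qquad\hat\zeta_j\doteq\zeta_j,\qquad\tilde{\mathbf p}_j\doteq\mathbf e_j+w_j.$$

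*Step 4: uniform directions.* Let $Q$ be independent of $Z$, fix $\mathbf e_1,\dots,\mathbf e_K$, and act on $\mathcal E$ as a uniformly distributed orthogonal map. Since $Q\Sigma Q^T=\Sigma$, the matrix $QSQ^T$ has the same law as $S$. Replace $S,\hat{\mathbf p}_j,w_j$ by $QSQ^T,Q\hat{\mathbf p}_j,Qw_j$. The estimates of Step 3 are unchanged, and each $w_j$ is now uniform on its sphere. ∎

## A.2 Proof of Theorem 1A

The claim depends only on the law of $S$, so we use the realization in Lemma 2. Let $h$ range over any family of functions that is uniformly bounded and uniformly Lipschitz on $[\ell_0/2,2\ell_1]$. By **A3**, the functions $h_{r,\alpha,\beta}$ form such a family as $(\tau,\beta)$ varies. Substituting Lemma 2 in (3) gives, uniformly in $h$,

$$\hat H[h]-h(\Sigma)\doteq\sum_{j=1}^K\{h(\ell_j)-h(\ell_0)\}\big(\mathbf p_jw_j^T+w_j\mathbf p_j^T+w_jw_j^T\big).\tag{10}$$

Since $\|w_j\|\le C$, the supremum in the theorem is at most

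$$C\max_{j\le K,\ b\in\mathcal B}|\langle b,w_j\rangle|+O_P(n^{-1/2}).$$

Each $w_j$ has the law of $\|w_j\|\,g/\|g\|$, where $g$ is a standard Gaussian vector in $\mathcal E$. We have $\|g\|^2/n\to1$ in probability, and

$$\mathbb P\Big(\max_{b\in\mathcal B}|\langle b,g\rangle|>t\Big)\le2|\mathcal B|e^{-t^2/2}.$$

Taking $t^2=2(c+1)\log n$ yields

$$\max_{j\le K,\ b\in\mathcal B}|\langle b,w_j\rangle|=O_P\big(\sqrt{\log n/n}\big),\tag{11}$$

which proves the theorem. ∎

## A.3 Proof of Theorem 1B

Enlarge $\mathbf T_0$ and $\mathbf B_0$ to compact intervals satisfying **A3**, with $1\in\mathbf B_0$. All bounds below are uniform in $\tau,\beta,b,b'$.

Put $z_j=Aw_j$. With $g$ as above, $\mathbb E\|Ag\|^2\le\operatorname{tr}(AA^T)\le Cp$, so $\|z_j\|^2=O_P(p/n)$. Apply (10) to the family $h(x)=x^\beta$. In operator norm,

$$\hat M_\beta-M_\beta=\sum_{j=1}^KL_{j,\beta}(z_j)+O_P\big(p/n+n^{-1/2}\big),\tag{12}$$

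where $L_{j,\beta}$ is the nonrandom linear map

$$L_{j,\beta}(z)=(\ell_j^\beta-\ell_0^\beta)\big\{A\mathbf p_jz^T+z(A\mathbf p_j)^T\big\}.$$

In particular, $\|\hat M_\beta-M_\beta\|=O_P(\sqrt{p/n})=o_P(1)$. By **A4**, with probability tending to one the spectra of all the matrices $M_\beta$ and $\hat M_\beta$ lie in a fixed compact interval $J\subset(0,\infty)$.

The symmetric matrices with spectrum in $J$ form a convex set. For $P,R$ in this set, let

$$F(P,R)=b^T(P^{-1}+\tau^{-1}R^{-1})^{-r}P^\alpha b'.$$

With the operator norm on matrices, the first and second derivatives of $F$ in $(P,R,\tau)$ are bounded independently of the dimension. This follows from the product and chain rules, the identity $D(P^{-1})[E]=-P^{-1}EP^{-1}$, and Cauchy's formula $P^\alpha=(2\pi i)^{-1}\oint\lambda^\alpha(\lambda I-P)^{-1}d\lambda$ on a fixed contour around $J$ in the right half-plane.

Taylor's formula at $(M_1,M_\beta)$ and (12) now give

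$$b^T(\hat G_{r,\alpha,\beta}-G_{r,\alpha,\beta})b'=\sum_{j=1}^K\langle f_j,z_j\rangle+O_P\big(p/n+n^{-1/2}\big),\tag{13}$$

where $f_j=f_j(b,b',\tau,\beta)\in\mathbb R^p$ is the nonrandom vector defined by

$$\langle f_j,z\rangle=DF(M_1,M_\beta)\big[L_{j,1}(z),L_{j,\beta}(z)\big].$$

Both $M_\beta$ and $L_{j,\beta}$ are bounded and Lipschitz in $\beta$. By the derivative bounds, $f_j$ is therefore bounded and Lipschitz in $(\tau,\beta)$, with constants independent of $n,b,b'$.

Finally we discretize the hyper-parameters, as BMP do. Moving $(\tau,\beta)$ to the nearest point of a grid of mesh $1/n$ changes $\langle f_j,z_j\rangle=\langle A^Tf_j,w_j\rangle$ by $O(1/n)$. On the grid there are $O(n^{2c+2})$ vectors $A^Tf_j$, all nonrandom and of bounded length. Applying (11) to their directions bounds the sum in (13) by $O_P(\sqrt{\log n/n})$. ∎
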